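\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\tX}{\widetilde X}
\newcommand{\Spod}{\mathcal S_{\mathsf{POD}}}
\newcommand{\Srand}{\mathcal S_{\mathsf{RAND}}}

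\title{Sharp Convergence Rates for Subspace Acceleration of a Sequence of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case accuracy of initial guesses extracted from $M$ earlier solutions of a linear system that depends analytically on time in a Bernstein ellipse $E_\rho$. For uniform timesteps, Guido, Kressner and Ricci proved root-exponential convergence in $M$, and Hrobat and Nakatsukasa recently obtained an asymptotic exponential bound for sufficiently large $\rho$. We show that, for every $\rho>1$, the worst-case residual is of exact order $\sqrt M e^{-\gamma M}$, with an explicit $\gamma>0$. Our main results concern histories compressed to dimension $m$, by proper orthogonal decomposition or by a Gaussian sketch. For both methods we prove upper and lower bounds that match up to a constant factor, for every $m\le M$, on arbitrary time grids and with inexact earlier solutions. For uniform timesteps and exact solutions, the residual decays exponentially in $m$ however $M\ge m$ is chosen, and we identify the exponent for every limiting ratio $m/M$.
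\end{abstract}

\section{Introduction}

Many simulations of time-dependent phenomena spend most of their time on linear systems
\begin{equation}\label{eq:seq}
A(t_j)\bx(t_j)=\bb(t_j),\qquad j=1,2,\dots,
\end{equation}
with large matrices $A(t_j)\in\R^{n\times n}$, which have to be solved one after the other. When the data vary smoothly, an iterative solver can be started from a linear combination of the last $M$ solutions. Fischer~\cite{Fischer} selected this combination by projection, and Markovinovi\'c and Jansen~\cite{MJ} first compressed the history by proper orthogonal decomposition (POD). Guido, Kressner and Ricci~\cite{GKR} replaced POD by a cheaper randomized range finder, an approach developed further in~\cite{Sorensen}.

The main theorem of~\cite{GKR} assumes that $\bx(t)$ is analytic and bounded by $\kappa$ in the Bernstein ellipse $E_\rho$, that the earlier times are equispaced in $[-1,1]$, and that the history is not compressed. It states that the initial guess $\bs^*$ at the next time $t_*$ satisfies
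\begin{equation}\label{eq:old}
\frac{\|A(t_*)\bs^*-\bb(t_*)\|_2}{\|A(t_*)\|_2}\le
2\kappa\Big[\frac1{1-r}+\frac{C(M,R)\rho}{(\rho-1)\sqrt{\rho^2r^2-1}}\Big]r^{R+1}
\end{equation}
for integers $0\le R\le\frac12\sqrt{M-1}$, where
\begin{equation}\label{eq:r}
r=\frac{t_*+\sqrt{t_*^2-1}}{\rho}<1,\qquad
C(M,R)=\sqrt{\frac{125(2R+1)M}{2(M-1)}}.
\end{equation}
The restriction on $R$ comes from the least-squares extrapolation of Demanet and Townsend~\cite{DT}, and the bound for compressed histories in~\cite{GKR} inherits it. In their work on eigenvalue problems, Hrobat and Nakatsukasa~\cite[Theorem~3.3]{HN} use polynomial interpolation instead. For an exact, uncompressed history and a fixed $t_*$, this gives an asymptotic exponential bound, provided that $\rho$ is large enough for the interpolants to converge. Related a priori analysis of one-parameter reduced order methods can be found in~\cite{HT}.

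The corresponding scalar problem belongs to the theory of optimal recovery. Osipenko~\cite{Osipenko} showed that a Blaschke product gives the optimal error for recovering a bounded analytic function from exact samples. Inexact samples in reproducing kernel Hilbert spaces were treated by Maergoiz and Fedotov~\cite{MF} and by Hovsepyan~\cite{Hovsepyan}. These results are our starting point. They leave open what is lost by POD or sketching, where the discarded part of the history depends nonlinearly on the solution itself.

In this work we determine the worst case, both without and with compression. Theorem~\ref{thm:full} replaces the right-hand side of~\eqref{eq:old} by $\kappa r^{\vartheta(M-1)}$, with an explicit $\vartheta>0$ for every $\rho>1$, and gives the exact order $\sqrt M e^{-\gamma M}$. The exponent is strictly larger than the one from~\cite{HN} for every $\rho$. Theorem~\ref{thm:comp} shows that a single computable number describes, up to constants, the worst-case residual of both POD and the randomized range finder. It covers all dimensions $m\le M$, all time grids and inexact solves, and the sketch needs no oversampling. Theorem~\ref{thm:rate} gives the exact exponential rate of this number for uniform timesteps. To our knowledge, no matching bounds for compressed histories were available before.

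Section~\ref{sec:alg} recalls the methods, and Section~\ref{sec:theory} contains the results and their proofs. Section~\ref{sec:comparison} compares the new bounds with those of~\cite{GKR,HN}.

\section{Algorithm}\label{sec:alg}

We describe one step of the method from~\cite{GKR}. Denote the last $M\ge2$ times by $t_1<\dots<t_M$, the new time by $t_*$, and the history matrix by
\[
X=[\bx(t_1)\,|\,\cdots\,|\,\bx(t_M)]\in\R^{n\times M}.
\]
If the earlier systems were solved inexactly, only an approximation $\tX$ of $X$ is available. The method selects a subspace $\cS\subseteq\Span(\tX)$ and starts the solver from the vector $\bs^*\in\cS$ with the smallest residual. We study
\begin{equation}\label{eq:res}
\res(\cS):=\min_{\bs\in\cS}\frac{\|A(t_*)\bs-\bb(t_*)\|_2}{\|A(t_*)\|_2}\le\dist(\bx(t_*),\cS).
\end{equation}
Equality holds when $A(t_*)=I$. Besides the whole span, two subspaces of dimension at most $m\le M$ are considered.

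\subsection{Proper Orthogonal Decomposition}

The space $\Spod$ is spanned by the leading $\min\{m,\operatorname{rank}\tX\}$ left singular vectors of $\tX$, with ties broken arbitrarily. Writing $\sigma_k$ for the $k$th largest singular value, and $\sigma_k=0$ beyond the rank, we have
\begin{equation}\label{eq:pod}
\dist(\tX\bc,\Spod)\le\sigma_{m+1}(\tX)\|\bc\|_2\qquad\text{for all }\bc\in\R^M.
\end{equation}

\subsection{Randomized range finder}

The randomized range finder~\cite{HMT} returns $\Srand=\Span(\tX Z)$, where $Z\in\R^{M\times m}$ has independent standard normal entries. We assume that $Z$ is independent of $\tX$. This is the case when $Z$ is drawn afresh, and also for the progressively updated sketch of~\cite{GKR} when the solves are exact.

\section{Convergence Analysis}\label{sec:theory}

Time is scaled so that $-1=t_1<\dots<t_M=1<t_*$. We speak of \emph{uniform timesteps} if all consecutive differences, including $t_*-t_M$, equal $\Delta t=2/(M-1)$. Our hypothesis is the one used in~\cite{GKR}.

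\begin{assumption}\label{ass}
Let $\rho>1$, let $E_\rho$ be the open ellipse with foci $\pm1$ and semi-axes $(\rho\pm\rho^{-1})/2$, and let $t_*\in E_\rho$. The functions $A$ and $\bb$ are real on $[-1,1]$, analytic in $E_\rho$ and continuous on $\overline{E_\rho}$, and $A$ is invertible on $\overline{E_\rho}$. The solution $\bx=A^{-1}\bb$ satisfies $\|\bx(t)\|_2\le\kappa$ on $\partial E_\rho$, where $\kappa>0$.
\end{assumption}

The worst case is always taken over all such problems, of any size $n$. In particular, the examples that prove our lower bounds depend on the grid and on $m$. We write $\asymp$ if the ratio of two quantities lies between positive constants depending only on $\rho$, once $M$ is large enough.

Let $\phi$ be the conformal map of $E_\rho$ onto the unit disk with $\phi(t_*)=0$ and $\phi'(t_*)>0$. It is real and increasing on the real axis and extends to a homeomorphism of the closures. We set
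\[
z_j=\phi(t_j)\in(-1,0),\qquad q=\max_j|z_j|,\qquad D=\diag(z_1,\dots,z_M).
\]
Let $\cH$ be the Hardy space of power series $f(z)=\sum_{k\ge0}\hat f_kz^k$ with real coefficients and finite norm $\|f\|=(\sum_k\hat f_k^2)^{1/2}$. The sampling operator $Lf=(f(z_j))_{j=1}^M$ maps $\cH$ onto $\R^M$, and its adjoint is $L^*\bc=\sum_jc_j/(1-z_jz)$. Hence
\[
K:=LL^*=\Big[\frac1{1-z_jz_k}\Big]_{j,k=1}^M
\]
is positive definite. We denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_M$ and put $\lambda_{M+1}=0$. With $\one=(1,\dots,1)^T$, we have
\begin{equation}\label{eq:stein}
K-DKD=\one\one^T.
\end{equation}
The components $f_1,\dots,f_n$ of $\bx\circ\phi^{-1}$ belong to $\cH$. The rows of $X$ are $(Lf_i)^T$, and Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|f_1\|^2+\dots+\|f_n\|^2\le\kappa^2.
\end{equation}

\subsection{Compressibility of the history}

The eigenvalues of $K$ control the singular values of every admissible history. Their geometric decay is a simple case of the displacement rank arguments in~\cite{BT}.

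\begin{lemma}\label{lem:decay}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:tail}
\sum_{k>m}\sigma_k(X)^2\le\kappa^2\lambda_{m+1},\qquad 1\le m\le M.
\end{equation}
Moreover, the eigenvalues $\lambda_1'\ge\dots\ge\lambda_M'$ of $DKD$ satisfy
\begin{equation}\label{eq:interlace}
\lambda_{k+1}\le\lambda_k'\le q^2\lambda_k,\qquad 1\le k\le M.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the complement of the first $m$ eigenvectors of $K$. The operator $\Pi L$ has norm $\sqrt{\lambda_{m+1}}$, so $\|X\Pi\|_F^2=\sum_i\|\Pi Lf_i\|_2^2\le\kappa^2\lambda_{m+1}$ by~\eqref{eq:parseval}. Since $X-X\Pi$ has rank at most $m$, this proves~\eqref{eq:tail}. The first inequality in~\eqref{eq:interlace} is eigenvalue interlacing for the rank-one modification~\eqref{eq:stein}. The second holds because $DKD$ has the same eigenvalues as $K^{1/2}D^2K^{1/2}\preceq q^2K$.
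\end{proof}

\subsection{Sharp rate of prediction without compression}

We first take $\tX=X$ and $\cS=\Span(X)$. Define
\begin{equation}\label{eq:gamma}
\beta_M=\prod_{j=1}^M|z_j|,\qquad
\gamma=\log\rho-\sum_{l=1}^\infty\frac{\tanh(2l\log\rho)}{l(4l^2-1)},\qquad
\vartheta=\frac{\gamma}{\log\rho}.
\end{equation}
Part (a) of the following theorem is a vector-valued form of Osipenko's result~\cite{Osipenko}. Part (b) turns it into the sharp replacement for~\eqref{eq:old}.

\begin{theorem}\label{thm:full}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] On every time grid, $\res(\Span(X))\le\kappa\beta_M$. The factor $\beta_M$ cannot be decreased, even if $A=I$ and $X$ has full column rank.
\item[(b)] For every $\rho>1$ we have $\gamma>0$. For uniform timesteps and $r$ from~\eqref{eq:r},
\[
\beta_M\le r^{\vartheta(M-1)}\qquad\text{and}\qquad\beta_M\asymp\sqrt M\,e^{-\gamma M}.
\]
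\end{enumerate}
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:full}}

For $\bc\in\R^M$, the $i$th entry of $\bx(t_*)-X\bc$ is $f_i(0)-\bc^TLf_i=\langle f_i,1-L^*\bc\rangle$. Thus~\eqref{eq:parseval} implies
\begin{equation}\label{eq:extrap}
\|\bx(t_*)-X\bc\|_2\le\kappa\|1-L^*\bc\|.
\end{equation}
Since the size of $\bc$ will matter later, we minimize with a penalty $\varepsilon\ge0$:
\begin{equation}\label{eq:Psi}
\Psi(\varepsilon):=\min_{\bc\in\R^M}\big(\|1-L^*\bc\|^2+\varepsilon^2\|\bc\|_2^2\big)^{1/2}.
\end{equation}
By definition, $\Psi$ is nondecreasing and $\Psi(2\varepsilon)\le2\Psi(\varepsilon)$. The next lemma is the standard duality of optimal recovery; see~\cite{MF,Hovsepyan}.

\begin{lemma}\label{lem:Psi}
For every $\varepsilon\ge0$,
\begin{equation}\label{eq:det}
\Psi(\varepsilon)^2=\frac{\det(DKD+\varepsilon^2I)}{\det(K+\varepsilon^2I)}.
\end{equation}
There is a rational function $f\in\cH$, without poles in the closed disk, such that $\|f\|\le1$, $\|Lf\|_2\le\varepsilon$ and $f(0)=\Psi(\varepsilon)$. If $\varepsilon>0$, then $Lf\ne0$.
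\end{lemma}

\begin{proof}
The squared objective in~\eqref{eq:Psi} is $1-2\one^T\bc+\bc^T(K+\varepsilon^2I)\bc$. It is minimized by $\bc=(K+\varepsilon^2I)^{-1}\one$, with value $1-\one^T\bc$. The matrix determinant lemma and~\eqref{eq:stein} give~\eqref{eq:det}, and in particular $\Psi(\varepsilon)>0$. The function $h=1-L^*\bc$ satisfies $h(0)=\Psi(\varepsilon)^2$ and $Lh=\varepsilon^2\bc$. Both $\|h\|$ and $\varepsilon\|\bc\|_2$ are at most $\Psi(\varepsilon)$, so we can take $f=h/\Psi(\varepsilon)$.
\end{proof}

To evaluate $\beta_M$ we use the Green function of the ellipse,
\begin{equation}\label{eq:green}
g(t,s)=\log\bigg|\frac{1-\phi(t)\overline{\phi(s)}}{\phi(t)-\phi(s)}\bigg|>0.
\end{equation}
This expression is the same for every conformal map of $E_\rho$ onto the disk, so it does not depend on $t_*$. For real arguments,
\begin{equation}\label{eq:H}
g(t,s)=-\log|t-s|+H(t,s)
\end{equation}
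with $H$ smooth near $[-1,1]^2$. Note that $|z_j|=e^{-g(t_*,t_j)}$. In particular, for uniform timesteps, $q\to e^{-g(1,-1)}<1$ as $M\to\infty$.

We write $U^\mu(t)=\int g(t,s)\,d\mu(s)$. Two probability measures on $[-1,1]$ play a special role, namely $d\mu_1=ds/2$ and $d\mu_0=ds/(\pi\sqrt{1-s^2})$.

\begin{lemma}\label{lem:pot}
Let $a=\log\rho$ and $t=\cos(\theta+\mathrm i\eta)$ with $\theta\in\R$ and $0\le\eta<a$. Then $U^{\mu_0}(t)=a-\eta$ and
\begin{equation}\label{eq:U1}
U^{\mu_1}(t)=a-\eta-\sum_{l=1}^\infty\frac{\sinh(2l(a-\eta))}{l(4l^2-1)\cosh(2la)}\cos(2l\theta).
\end{equation}
Moreover, $U^{\mu_1}$ is nonincreasing on $[0,1]$.
\end{lemma}

\begin{proof}
Let $T_k$ be the Chebyshev polynomials, $s\in[-1,1]$ and $\eta>0$. To the classical expansion
\[
-\log|t-s|=\log2-\eta+2\sum_{k\ge1}\frac{e^{-k\eta}}k\cos(k\theta)T_k(s)
\]
we add the function
\[
a-\log2-2\sum_{k\ge1}\frac{e^{-ka}}{k\cosh(ka)}\operatorname{Re}T_k(t)\,T_k(s),
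\]
which is harmonic in $t$ near $\overline{E_\rho}$. As $\operatorname{Re}T_k(t)=\cosh(k\eta)\cos(k\theta)$, the sum is
\[
a-\eta+2\sum_{k\ge1}\frac{\sinh(k(a-\eta))}{k\cosh(ka)}\cos(k\theta)T_k(s).
\]
It vanishes on the boundary $\eta=a$ and therefore equals $g(t,s)$. For $k\ge1$ we have $\int T_k\,d\mu_0=0$, while $\int T_k\,d\mu_1$ is $1/(1-k^2)$ for even $k$ and zero for odd $k$. This proves both formulas for $\eta>0$. They extend to $\eta=0$ because the logarithmic potentials of $\mu_0$ and $\mu_1$ are continuous.

For $\eta=0$, the derivative of~\eqref{eq:U1} with respect to $\theta$ is
\[
\sum_{l\ge1}b_l\frac{\sin(2l\theta)}l,\qquad b_l=\frac{\tanh(2la)}l\cdot\frac{2l^2}{4l^2-1}.
\]
Both factors of $b_l$ decrease, and $b_l\to0$. The Fej\'er--Jackson inequality~\cite{Zygmund} states that $\sum_{l=1}^N\sin(lx)/l\ge0$ for all $N$ and $0\le x\le\pi$. By summation by parts, the derivative is nonnegative for $0\le\theta\le\pi/2$.
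\end{proof}

We can now prove the theorem. By~\eqref{eq:det}, $\Psi(0)=|\det D|=\beta_M$, so the bound in (a) follows from~\eqref{eq:res} and~\eqref{eq:extrap}. For sharpness, let $0<\delta<1$, $A=I$ and
\[
\bb(t)=\kappa\Big(\frac{\delta}{\sqrt M}\big(1,z,\dots,z^{M-1}\big),\ \sqrt{1-\delta^2}\prod_{j=1}^M\frac{z-z_j}{1-z_jz}\Big)^T,\qquad z=\phi(t).
\]
This vector has norm $\kappa$ on $\partial E_\rho$, and $\Span(X)=\R^M\times\{0\}$. The residual is $\kappa\sqrt{1-\delta^2}\,\beta_M$, with $\delta$ as small as we like.

For (b), Lemma~\ref{lem:pot} gives $\gamma=U^{\mu_1}(1)>0$. The function $g(t_*,\cdot)=-\log|\phi|$ is positive and increasing on $[-1,1]$. Hence
\begin{equation}\label{eq:riemann}
-\log\beta_M\ge\sum_{j=2}^M\frac1{\Delta t}\int_{t_{j-1}}^{t_j}g(t_*,s)\,ds=(M-1)U^{\mu_1}(t_*).
\end{equation}
Write $t_*=\cosh\eta$, so that $a-\eta=-\log r$. Convexity gives $\sinh(2l(a-\eta))\le\frac{a-\eta}a\sinh(2la)$. Inserting this into~\eqref{eq:U1} yields $U^{\mu_1}(t_*)\ge-\vartheta\log r$, and the first claim follows. For the second we use~\eqref{eq:H}. Stirling's formula and the smoothness of $H$ give
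\begin{gather*}
\prod_{j=1}^M(t_*-t_j)=M!\,(\Delta t)^M\asymp\sqrt M\,(2/e)^M,\\
\sum_{j=1}^MH(t_*,t_j)=M\int H(1,s)\,d\mu_1(s)+O(1).
\end{gather*}
Since $\gamma=1-\log2+\int H(1,s)\,d\mu_1(s)$, we obtain $\beta_M\asymp\sqrt Me^{-\gamma M}$. \qed

\medskip
A span does not change when its generators are rescaled. This allows us to weaken Assumption~\ref{ass}, at the price of one factor for each pole of the solution.

\begin{corollary}\label{cor:poles}
In Assumption~\ref{ass}, let $A$ be invertible only on $\partial E_\rho$ and at $t_1,\dots,t_M,t_*$. Let $\zeta_1,\dots,\zeta_p$ be the poles of $\bx$ in $E_\rho$, repeated according to their order. Then $\res(\Span(X))\le\kappa\beta_M/\prod_{l=1}^p|\phi(\zeta_l)|$.
\end{corollary}

\begin{proof}
There are finitely many poles, and they are symmetric under conjugation. The Blaschke product $B$ with zeros $\phi(\zeta_l)$ can therefore be taken real on the real axis. Apply Theorem~\ref{thm:full}(a) to the identity matrix and the right-hand side $B(\phi(t))\bx(t)$. This gives $|B(0)|\dist(\bx(t_*),\Span(X))\le\kappa\beta_M$.
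\end{proof}

\subsection{Matching bounds for the prediction with compression}

We now allow both compression and inexact solves. The next theorem shows that, in the worst case, compression to dimension $m$ has the same effect as a perturbation of the history of size $\kappa\sqrt{\lambda_{m+1}}$.

\begin{theorem}\label{thm:comp}
Consider any time grid, let $1\le m\le M$ and $\tau\ge0$, and set $\varepsilon=\sqrt{\lambda_{m+1}}+\tau$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{ass} holds and $\|\tX-X\|_F\le\kappa\tau$, then for $0<\delta<1$,
\[
\res(\Spod)\le\sqrt5\,\kappa\Psi(\varepsilon),\qquad
\res(\Srand)\le\big(\sqrt5+\delta^{-1}\big)\kappa\Psi(\varepsilon),
\]
the latter with probability at least $1-\delta$.
\item[(b)] There are a problem with $A=I$ and $n=m+1$, and a matrix $\tX$, that satisfy the hypotheses of (a) and for which
\[
\res(\Spod)\ge\frac{(1-q)^2}{6}\kappa\Psi(\varepsilon),\qquad
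\res(\Srand)\ge\frac{(1-q)^2}{72}\kappa\Psi(\varepsilon),
\]
the latter with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The gap between (a) and (b) involves only $\delta$ and $q=e^{-g(t_*,-1)}$. It is independent of $m$, of $\tau$, and of the number and position of the interior times. The case $m=M$ describes an inexact history without compression.

\subsubsection{Proof of the upper bounds}

By~\eqref{eq:tail}, $\tX$ is within Frobenius distance $\kappa\varepsilon$ of a matrix of rank at most $m$. Therefore
\begin{equation}\label{eq:tail2}
\sum_{k>m}\sigma_k(\tX)^2\le\kappa^2\varepsilon^2.
\end{equation}
Let $\bc$ be the minimizer in~\eqref{eq:Psi}. For every subspace $\cS$, \eqref{eq:res}, \eqref{eq:extrap} and $\tau\le\varepsilon$ imply
\begin{equation}\label{eq:split}
\res(\cS)\le\kappa\|1-L^*\bc\|+\kappa\varepsilon\|\bc\|_2+\dist(\tX\bc,\cS).
\end{equation}
For POD, the last term is at most $\kappa\varepsilon\|\bc\|_2$ by~\eqref{eq:pod} and~\eqref{eq:tail2}. The Cauchy--Schwarz inequality gives $\|1-L^*\bc\|+2\varepsilon\|\bc\|_2\le\sqrt5\,\Psi(\varepsilon)$, which proves the first bound.

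If $m=M$, then $\Srand=\Spod$ almost surely. For $m<M$ we split the sketch as in~\cite{HMT}. Oversampling can be avoided because only the single vector $\tX\bc$ has to be approximated. Let $[V_1\,|\,V_2]$ be an orthogonal matrix of right singular vectors of $\tX$, with the leading $m$ in $V_1$. The matrices $Z_1=V_1^TZ$ and $Z_2=V_2^TZ$ are independent and standard Gaussian. With $\by=Z_1^{-1}V_1^T\bc$ we have $\tX\bc-\tX Z\by=\tX V_2(V_2^T\bc-Z_2\by)$, and so
\[
\dist(\tX\bc,\Srand)\le\kappa\varepsilon\|\bc\|_2+\|\tX V_2Z_2\by\|_2.
\]
The norm of the first column of $Z_1^{-1}$ is the reciprocal of the distance from the first row of $Z_1$ to the span of the other rows. That distance is the modulus of a standard normal variable. By rotation invariance, $\|\tX V_2Z_2\by\|_2$ is thus distributed as
\[
\|V_1^T\bc\|_2\,\|\tX V_2\bxi\|_2/|\xi_0|,
\]
where $\xi_0\in\R$ and $\bxi\in\R^{M-m}$ are independent and standard normal. We have $\mathbb P(|\xi_0|<u)\le u$ for $u\ge0$, and $\mathbb E\|\tX V_2\bxi\|_2\le\kappa\varepsilon$ by~\eqref{eq:tail2}. Conditioning on $\bxi$ gives
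\[
\mathbb P\big(\|\tX V_2Z_2\by\|_2>\delta^{-1}\kappa\varepsilon\|\bc\|_2\big)\le\delta.
\]
Since $\varepsilon\|\bc\|_2\le\Psi(\varepsilon)$, the second bound follows from~\eqref{eq:split}. \qed

\subsubsection{Proof of the lower bounds}

We may take $\kappa=1$. The last component of $\bx$ will be built from the function $f$ of Lemma~\ref{lem:Psi}. The other $m$ components must be large enough on the grid that compression discards the last one, while their total norm in $\cH$ stays bounded independently of $m$.

An outer function converts a bound in $\cH$ into a uniform bound. Let $\bu$ be a vector of rational functions in $\cH$ without poles in the closed disk, and define
\[
w(z)=\exp\Big(\frac1{4\pi}\int_{-\pi}^\pi\frac{e^{\mathrm i\theta}+z}{e^{\mathrm i\theta}-z}
\log\big(1+\|\bu(e^{\mathrm i\theta})\|_2^2+|f(e^{\mathrm i\theta})|^2\big)\,d\theta\Big).
\]
The logarithm is even and real analytic in $\theta$. Hence $w$ is positive on $(-1,1)$ and extends analytically, without zeros, to the closed disk, with $|w|^2=1+\|\bu\|_2^2+|f|^2$ on the circle. By the maximum principle, $|w|\ge1$ and $\|(\bu,f)/w\|_2\le1$ on the disk. Moreover,
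\begin{equation}\label{eq:w}
w(z)^2\le\frac{\|w\|^2}{1-z^2}\le\frac{2+\sum_k\|u_k\|^2}{1-z^2},\qquad -1<z<1.
\end{equation}
Put $s=\sqrt{\lambda_{m+1}}$. We distinguish two cases.

\emph{The case $\tau\ge s$.} Take $f$ from Lemma~\ref{lem:Psi} with parameter $\tau$, let $\bu=m^{-1/2}(1,z,\dots,z^{m-1})$, and set $\bb=\bx=((\bu,f)/w)\circ\phi$. The last row of $X$ has norm at most $\tau$. We obtain $\tX$ by setting this row to zero. Every $\cS\subseteq\Span(\tX)$ then satisfies
\[
\res(\cS)\ge\frac{f(0)}{w(0)}\ge\frac{\Psi(\tau)}{\sqrt3}\ge\frac{\Psi(\varepsilon)}{2\sqrt3}.
\]

\emph{The case $\tau<s$.} Here $m<M$, and we use $\tX=X$. Take $f$ from Lemma~\ref{lem:Psi} with parameter $s$. Let $\by_k$ be orthonormal eigenvectors of $K$ belonging to $\lambda_k$, and define
\[
a_k=\Big(\frac{\lambda_{m+1}}{\lambda_k}\Big)^{1/4},\qquad
u_k=\frac{a_k}{\sqrt{\lambda_k}}L^*\by_k,\qquad k=1,\dots,m+1.
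\]
Then $\|u_k\|=a_k$ and $Lu_k=(s/a_k)\by_k$. By~\eqref{eq:interlace}, $a_k^2\le q^{m+1-k}$, so that
\[
\sum_{k=1}^{m+1}a_k^2\le N:=\frac1{1-q}.
\]
From~\eqref{eq:w} we get $w(0)^2\le3N$ and $w(z_j)^2\le3N^2$. Let $W=\diag(w(z_j))$, let $Y$ have the rows $(Lu_k)^T$, and let $G_0=YW^{-2}Y^T$. Since $G_0\succeq YY^T/(3N^2)$ and $YY^T=\diag(s^2/a_k^2)$,
\begin{equation}\label{eq:trace}
\tr(G_0^{-1})\le\frac1{\omega^2s^2},\qquad\omega:=(3N^3)^{-1/2}.
\end{equation}

The vector $\bv=W^{-1}Lf$ satisfies $0<\|\bv\|_2\le s$. Choose $P\in\R^{m\times(m+1)}$ with orthonormal rows such that $PYW^{-1}\bv=0$, and set
\[
\bb=\bx=\frac{(P\bu,\ \omega f)}w\circ\phi.
\]
Assumption~\ref{ass} holds with $A=I$ and $\kappa=1$. The last component of $\bx(t_*)$ is
\begin{equation}\label{eq:last}
\chi:=\frac{\omega f(0)}{w(0)}\ge\frac{\Psi(s)}{3N^2}\ge\frac{(1-q)^2}6\Psi(\varepsilon).
\end{equation}
By the choice of $P$,
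\[
\Gamma:=XX^T=\begin{bmatrix}G_1&0\\0&d^2\end{bmatrix},\qquad G_1=PG_0P^T,\qquad d=\omega\|\bv\|_2.
\]
Cauchy's interlacing theorem bounds the $k$th largest eigenvalue of $G_1$ from below by the $(k+1)$st of $G_0$. Together with~\eqref{eq:trace}, this gives
\begin{equation}\label{eq:trace2}
\tr(G_1^{-1})<\tr(G_0^{-1})\le d^{-2}.
\end{equation}
All eigenvalues of $G_1$ therefore exceed $d^2$. It follows that $\Spod=\R^m\times\{0\}$ and $\res(\Spod)=\chi$.

The sketch $XZ$ is distributed as $\Gamma^{1/2}Z'$ with a standard Gaussian $Z'\in\R^{(m+1)\times m}$. The line orthogonal to $\Span(Z')$ is uniformly distributed. Hence $\Srand$ is distributed as the hyperplane orthogonal to $\Gamma^{-1/2}\bxi$, with $\bxi\in\R^{m+1}$ standard normal, and $\res(\Srand)$ is distributed as
\[
\frac{|\bxi^T\Gamma^{-1/2}\bx(t_*)|}{\|\Gamma^{-1/2}\bxi\|_2}.
\]
The numerator is the modulus of a centered normal variable with standard deviation at least $\chi/d$. It falls below $\chi/(4d)$ with probability at most $1/4$. By~\eqref{eq:trace2}, the denominator has mean square at most $2/d^2$, so it exceeds $3/d$ with probability at most $2/9$. Thus $\res(\Srand)\ge\chi/12$ with probability at least $1/2$, and~\eqref{eq:last} completes the proof. \qed

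\subsection{Sharp rate of prediction with compression}

According to Theorem~\ref{thm:comp}, the worst-case residual for exact solves is governed by
\[
\beta_m:=\Psi\big(\sqrt{\lambda_{m+1}}\big),\qquad1\le m\le M.
\]
The same is true for inexact solves as long as $\tau\le\sqrt{\lambda_{m+1}}$. The number $\beta_m$ depends on the grid, and it agrees with~\eqref{eq:gamma} for $m=M$.

Its decay for uniform timesteps is described by a constrained energy problem. Such problems were introduced by Rakhmanov~\cite{Rakhmanov} for polynomials on discrete sets, and used for rational functions by Beckermann and Gryson~\cite{BG}. For $0\le\alpha\le1$, let $\mathcal M_\alpha$ be the set of probability measures $\mu$ on $[-1,1]$ with $\alpha\,d\mu\le ds/2$, and let
\[
I(\mu)=\iint g(t,s)\,d\mu(t)\,d\mu(s).
\]
The Green energy $I$ is weakly lower semicontinuous, and it is a positive definite quadratic form on differences of compactly supported measures of finite energy~\cite[Section~II.5]{ST}. It therefore has a unique minimizer $\mu_\alpha$ on the compact convex set $\mathcal M_\alpha$. This agrees with our earlier notation: $\mathcal M_1$ contains only the uniform measure, and the arcsine measure is the unconstrained minimizer because its potential is constant on $[-1,1]$. We define
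\[
\gamma_\alpha=U^{\mu_\alpha}(1).
\]
By Lemma~\ref{lem:pot}, $\gamma_1=\gamma$ and $\gamma_0=I(\mu_0)=\log\rho$.

\begin{theorem}\label{thm:rate}
Let $\rho>1$ and consider uniform timesteps. If $m\to\infty$ with $m\le M$ and $m/M\to\alpha\in[0,1]$, then
\begin{equation}\label{eq:limit}
\beta_m^{1/m}\to e^{-\gamma_\alpha}.
\end{equation}
The exponents satisfy
\begin{equation}\label{eq:order}
0<\gamma\le\gamma_\alpha\le\log\rho.
\end{equation}
Consequently, for every $\eta>0$ there is $m_0=m_0(\rho,\eta)$ such that
\[
(\rho+\eta)^{-m}\le\beta_m\le e^{-(\gamma-\eta)m}\qquad\text{whenever }m_0\le m\le M.
\]
\end{theorem}

In particular, both methods attain the rate $\rho^{-m+o(m)}$ throughout the range $m=o(M)$, whereas the bounds in~\cite{GKR} stop improving at dimensions of order $\sqrt M$. The last assertion of the theorem follows from the first two, since any sequence of counterexamples has a subsequence along which $m/M$ converges.

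\subsubsection{Proof of the limit~\eqref{eq:limit}}

We first compare $\beta_m^2$ with an average of squared Blaschke products. In what follows, $J$ ranges over the subsets of $\{1,\dots,M\}$ with $m$ elements, and $K_J$ is the corresponding principal submatrix. The sum $e_m(K)=\sum_J\det K_J$ is the $m$th elementary symmetric function of the eigenvalues of $K$. The weights $p_J=\det K_J/e_m(K)$ are those of volume sampling~\cite{DRVW}.

\begin{lemma}\label{lem:volume}
For uniform timesteps, and uniformly in $1\le m\le M$,
\begin{equation}\label{eq:volume}
e_m(K)\asymp\lambda_1\cdots\lambda_m,\qquad\beta_m^2\asymp\sum_Jp_J\prod_{j\in J}z_j^2.
\end{equation}
\end{lemma}

\begin{proof}
For $m=M$ both relations are equalities. Let $m<M$ and $\lambda=\lambda_{m+1}$, and let $\ell_1\ge\dots\ge\ell_M$ be the eigenvalues of $G\in\{K,DKD\}$. In either case~\eqref{eq:interlace} gives $\ell_{k+1}\le q^2\ell_k$ and $\ell_m\ge\lambda\ge\ell_{m+1}$. Therefore
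\begin{align*}
\ell_1\cdots\ell_m\le e_m(G)&\le\lambda^{m-M}\det(G+\lambda I)\\
&=\ell_1\cdots\ell_m\prod_{k\le m}\Big(1+\frac\lambda{\ell_k}\Big)\prod_{k>m}\Big(1+\frac{\ell_k}\lambda\Big)\\
&\le\ell_1\cdots\ell_m\prod_{l\ge0}(1+q^{2l})^2.
\end{align*}
The last product is bounded because $q$ stays away from $1$. This proves the first relation. With~\eqref{eq:det} it also gives $\beta_m^2\asymp e_m(DKD)/e_m(K)$, which is the second.
\end{proof}

To each $J$ we associate a probability measure and a discrete energy,
\[
\nu_J=\frac1m\sum_{j\in J}\delta_{t_j},\qquad
\mathcal E(J)=\frac1{m^2}\sum_{j,k\in J,\ j\ne k}g(t_j,t_k).
\]
Cauchy's determinant formula and~\eqref{eq:green} yield
\begin{equation}\label{eq:cauchy}
\det K_J=\prod_{j\in J}\frac1{1-z_j^2}\prod_{j,k\in J,\ j<k}\Big(\frac{z_j-z_k}{1-z_jz_k}\Big)^2
=e^{-m^2\mathcal E(J)+O(m)},
\end{equation}
uniformly in $J$. Also, $\prod_{j\in J}z_j^2=\exp(-2mU^{\nu_J}(t_*))$.

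The singularity of $g$ is handled by the continuous truncations $g_B=\min\{g,B\}$. By~\eqref{eq:H}, there is a constant $C$ such that $g-g_B\le\log^+(e^{C-B}/|t-s|)$ near $[-1,1]^2$. If real points $t,s_1,s_2,\dots$ in this region are pairwise at least $c/m$ apart, then
\begin{equation}\label{eq:trunc}
\frac1m\sum_k(g-g_B)(t,s_k)\le\frac2m\sum_{l\ge1}\log^+\frac{me^{C-B}}{cl}\le\frac{2e^{C-B}}c.
\end{equation}
Now let $\nu_J\to\nu$ weakly along a sequence of sets $J$. Replacing $g$ by $g_B$, and letting first $m$ and then $B$ tend to infinity, we obtain two facts.
\begin{enumerate}
\item[(i)] $\liminf\mathcal E(J)\ge I(\nu)$. Moreover $\nu\in\mathcal M_\alpha$, because $\frac mM\nu_J\le\frac1M\sum_{j=1}^M\delta_{t_j}$.
\item[(ii)] If the points $t_j$, $j\in J$, are at least $c/m$ apart for a fixed $c>0$, then $\mathcal E(J)\to I(\nu)$, by~\eqref{eq:trunc}.
\end{enumerate}
The next lemma follows the usual large deviation argument for logarithmic gases; compare~\cite{BAG}.

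\begin{lemma}\label{lem:conc}
As $m\to\infty$ and $m/M\to\alpha$,
\begin{equation}\label{eq:partition}
e_m(K)=M^m\exp\big(-m^2I(\mu_\alpha)+o(m^2)\big).
\end{equation}
For every weakly open neighborhood $\mathcal U$ of $\mu_\alpha$, there is $c_{\mathcal U}>0$ such that $\sum_{J:\,\nu_J\notin\mathcal U}p_J\le e^{-c_{\mathcal U}m^2}$ for large $m$.
\end{lemma}

\begin{proof}
By (i) and weak compactness, $\min_J\mathcal E(J)\ge I(\mu_\alpha)-o(1)$. There are at most $M^m$ sets $J$, so~\eqref{eq:cauchy} gives the upper bound in~\eqref{eq:partition}.

For the lower bound, suppose first that $\alpha>0$. Then $M^m=e^{o(m^2)}$, and one good set $J$ is enough. Divide $[-1,1]$ into $p$ equal cells. Each cell $Q$ contains $M/p+O(1)$ grid points, while $m\mu_\alpha(Q)\le m/(\alpha p)=M/p+o(m)$. We can thus select $m\mu_\alpha(Q)+o(m)$ grid points from each cell, with exactly $m$ in total. Letting $p$ grow sufficiently slowly gives sets with $\nu_J\to\mu_\alpha$. The grid spacing is at least $c/m$ for some $c>0$, so $\mathcal E(J)\to I(\mu_\alpha)$ by (ii).

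Suppose next that $\alpha=0$. Let $\mu$ be a probability measure on $[-1,1]$ with density at most $b$. Its quantiles of orders $(k-\frac12)/m$, $1\le k\le m$, are at least $1/(bm)$ apart. For each of them choose a grid point within distance $1/(4bm)$. For large $m$, this produces at least $(c'M/m)^m=M^me^{-o(m^2)}$ different sets $J$, where $c'>0$ depends on $b$. Every sequence of such sets satisfies $\nu_J\to\mu$ and the hypothesis of (ii). Hence $\mathcal E(J)\to I(\mu)$ uniformly over these sets, which gives the lower bound with $I(\mu)$ in place of $I(\mu_0)$. Finally, take for $\mu$ the normalized restriction of $\mu_0$ to $[-v,v]$. Then $I(\mu)\le I(\mu_0)/\mu_0([-v,v])^2$, and we let $v\uparrow1$.

For the last claim, (i), compactness and the uniqueness of $\mu_\alpha$ provide $c_{\mathcal U}>0$ such that $\mathcal E(J)\ge I(\mu_\alpha)+2c_{\mathcal U}$ whenever $\nu_J\notin\mathcal U$ and $m$ is large. It remains to sum~\eqref{eq:cauchy} over these sets and divide by~\eqref{eq:partition}.
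\end{proof}

Fix $\eta>0$. For all large $B$, the set
\[
\mathcal U=\Big\{\nu:\ \Big|\int g_B(1,s)\,d\nu(s)-\gamma_\alpha\Big|<\eta\Big\}
\]
is a neighborhood of $\mu_\alpha$. Since $g_B(t_*,\cdot)\to g_B(1,\cdot)$ uniformly, we have $U^{\nu_J}(t_*)\ge\gamma_\alpha-2\eta$ for $\nu_J\in\mathcal U$ and large $m$. By Lemma~\ref{lem:conc}, the other sets contribute at most $e^{-c_{\mathcal U}m^2}$ to the sum in~\eqref{eq:volume}. As $\eta$ is arbitrary, $\limsup\beta_m^{1/m}\le e^{-\gamma_\alpha}$.

If $\alpha>0$, the points $t_1,\dots,t_M,t_*$ are at least $c/m$ apart. For $B$ large enough, \eqref{eq:trunc} then also gives $U^{\nu_J}(t_*)\le\gamma_\alpha+3\eta$ for $\nu_J\in\mathcal U$ and large $m$. The total weight of these sets tends to one, so $\liminf\beta_m^{1/m}\ge e^{-\gamma_\alpha}$.

If $\alpha=0$, we bound $\lambda_{m+1}$ from below instead. Let $k=\lceil(1+\eta)m\rceil$, so that $k/M\to0$. Applying~\eqref{eq:volume} and~\eqref{eq:partition} to both $m$ and $k$ gives
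\[
\Big(\frac{\lambda_{m+1}}M\Big)^{k-m}\ge\prod_{j=m+1}^k\frac{\lambda_j}M
=\exp\big(-(k^2-m^2)\log\rho+o(m^2)\big).
\]
Taking roots and letting $\eta\to0$ shows that $\liminf(\lambda_{m+1}/M)^{1/m}\ge\rho^{-2}$. On the other hand, every $\bc\in\R^M$ satisfies
\[
1=(1-L^*\bc)(0)+\one^T\bc\le\|1-L^*\bc\|+\sqrt M\|\bc\|_2.
\]
By~\eqref{eq:Psi} and the Cauchy--Schwarz inequality, $\beta_m^2\ge(1+M/\lambda_{m+1})^{-1}$. Hence $\liminf\beta_m^{1/m}\ge\rho^{-1}$. \qed

\subsubsection{Proof of the inequalities~\eqref{eq:order}}

Let $0<\alpha<1$. We show that the mass of $\mu_\alpha$ lies farther from the origin than that of $\mu_1$, and closer than that of $\mu_0$. By uniqueness, all three measures are even. We describe an even measure $\mu$ by the function $F(t)=\mu([-t,t])$ on $[0,1]$, write $F_\alpha$ for the function belonging to $\mu_\alpha$, and write $I(F)$ for $I(\mu)$. The constraint $\mu\in\mathcal M_\alpha$ says that $F$ has Lipschitz constant at most $1/\alpha$.

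Let $\psi$ be the odd conformal map of $E_\rho$ onto the disk with $\psi'(0)>0$. For $t,s\in[0,1]$, put $u=\psi(t)^2$, $v=\psi(s)^2$ and
\[
\bar g(t,s)=\frac{g(t,s)+g(t,-s)}2=\frac12\log\frac{1-uv}{|u-v|}.
\]
Then $U^\mu(t)=\int\bar g(t,s)\,dF(s)$ and $I(F)=[F,F]$, where $[F,G]=\iint\bar g\,dF\,dG$. Differentiation shows that $\bar g(1,\cdot)$ is increasing and that
\[
2\,\partial_u\partial_v\bar g=-(1-uv)^{-2}-(u-v)^{-2}.
\]
Thus $\partial_t\partial_s\bar g\le0$ for $t\ne s$.

Let $F=F_\alpha$, let $G\in\{F_0,F_1\}$, and let $h_+$ and $h_-$ be the positive and negative parts of $h=F-G$. For $\eta>0$, the functions $(h-\eta)_+$ and $(h+\eta)_-$ have disjoint compact supports in $(0,1)$. Integrating by parts in both variables gives $[(h-\eta)_+,(h+\eta)_-]\le0$. Their derivatives are bounded in modulus by $F'+G'$, which has finite energy. Dominated convergence therefore yields $[h_+,h_-]\le0$. Expanding $\max\{F,G\}=G+h_+$ and $\min\{F,G\}=G-h_-$, we find
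\begin{equation}\label{eq:submod}
I(\max\{F,G\})+I(\min\{F,G\})-I(F)-I(G)=2[h_+,h_-]\le0.
\end{equation}

Take $G=F_1$. By positive definiteness and the monotonicity in Lemma~\ref{lem:pot},
\[
I(G+h_+)-I(G)\ge2\int_0^1U^{\mu_1}\,dh_+=-2\int_0^1h_+\,dU^{\mu_1}\ge0.
\]
Now~\eqref{eq:submod} gives $I(\min\{F,G\})\le I(F)$. The minimum satisfies the constraint, so it equals $F$ by uniqueness. Hence $F_\alpha\le F_1$.

Take $G=F_0=\frac2\pi\arcsin$. At a point $t<1$ with $G'(t)>1/\alpha$, convexity gives $1-G(t)>(1-t)/\alpha\ge1-F(t)$, that is, $G(t)<F(t)$. So $\max\{F,G\}$ satisfies the constraint. Since $G$ is the unconstrained minimizer, $I(\min\{F,G\})\ge I(G)$, and~\eqref{eq:submod} gives $I(\max\{F,G\})\le I(F)$. By uniqueness, $F_\alpha\ge F_0$.

Integrating the increasing function $\bar g(1,\cdot)$ against the distribution functions $F_0\le F_\alpha\le F_1$ gives $\gamma_0\ge\gamma_\alpha\ge\gamma_1$. This completes the proof of Theorem~\ref{thm:rate}. \qed

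\section{Numerical values: Comparison of the Bounds}\label{sec:comparison}

Table~\ref{tab} evaluates~\eqref{eq:old} and the explicit bound of Theorem~\ref{thm:full}(b) for two history sizes used in the experiments of~\cite{GKR}. The entries are values of the formulas, not measured residuals. Note that the zero vector already achieves the value $1$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}
$\rho$&$\gamma$&$M$&Bound~\eqref{eq:old}, best $R$&$r^{\vartheta(M-1)}$\\\hline
2&0.346&20&28&$1.0\cdot10^{-1}$\\
2&0.346&35&28&$2.5\cdot10^{-3}$\\
4&1.003&20&2.6&$2.8\cdot10^{-6}$\\
4&1.003&35&2.2&$6.9\cdot10^{-12}$
\end{tabular}
\caption{Rounded bounds on $\res(\Span(X))$ for $\kappa=1$ and uniform timesteps.}
\label{tab}
\end{table}

To compare with~\cite{HN}, let $V(t)=-\int\log|t-s|\,d\mu_1(s)$. For equispaced samples and a fixed $t_*$, the proof of~\cite[Theorem~3.3]{HN} gives the exponent $V(t_*)-\max_{\partial E_\rho}V$, provided that this number is positive. Our estimate~\eqref{eq:riemann} also holds for a fixed $t_*$ and gives the exponent $U^{\mu_1}(t_*)$. The difference $V-U^{\mu_1}$ is harmonic in $E_\rho$ with boundary values $V$. These values are not constant. Otherwise, $\mu_1$ and $\mu_0$ would have the same logarithmic potential outside $E_\rho$, although their second moments differ. The maximum principle therefore shows that
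\[
U^{\mu_1}(t)>V(t)-\max_{\partial E_\rho}V\qquad\text{for all }\rho>1\text{ and }t\in E_\rho.
\]
The size of the gap can be seen from $V(t_*)\le V(1)=1-\log2$ and
\[
V(\mathrm iy)=1-\tfrac12\log(1+y^2)-y\arctan(1/y),\qquad y=(\rho-\rho^{-1})/2.
\]
For $\rho=4$ and $\rho=2$, the exponent from~\cite{HN} is below $0.98$ and $0.23$, respectively. For $\rho\le1.6$ it is negative, so that result does not apply, while for instance $\gamma\approx0.132$ at $\rho=1.5$.

\section{Conclusions}

For linear systems that depend analytically on time, the initial guess from $M$ exact solutions at uniform timesteps has a worst-case residual of order $\sqrt Me^{-\gamma M}$, on every Bernstein ellipse. After compression to dimension $m$, POD and a Gaussian sketch of the same size have the same worst-case accuracy up to constants, with exponent $\gamma_\alpha$ when $m/M\to\alpha$. Errors in the earlier solutions enter only through the argument of $\Psi$, and they leave this accuracy unchanged, up to a constant, while $\tau\le\sqrt{\lambda_{m+1}}$. One situation not covered here is a progressively updated sketch combined with inexact solves, in which the history may depend on the random matrix.

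\end{document}
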